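\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\s}{\bm{s}}
\newcommand{\h}{\bm{h}}
\newcommand{\w}{\bm{w}}
\newcommand{\tq}{\tilde{\bm{q}}}
\newcommand{\lam}{\bm{\lambda}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Neural-Kernelized Identifiability as a Change of Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network trained to estimate a conditional density can recover the
latent sources of its input. Sasaki and Hyv\"arinen (2018) made this
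precise for their neural-kernelized estimator: under a nonlinear
independent component analysis model, the learned features are an
invertible affine transformation of the sufficient statistics of the
sources. Existing proofs of such results solve a linear system for the
transformation, and then need a further argument or assumption to make
it invertible. Here, we give a proof by one dimension count. Modulo
constants, the features and the sufficient statistics are two bases of
the space spanned by the conditional scores. This yields the
transformation and its invertibility together, whereas the original
proof establishes only the former. The same count covers wider networks
and shows that the rank assumption of the theorem is necessary.
\end{abstract}

\section{Introduction}
A model of the conditional density $p(\y|\x)$ must retain whatever $\x$
says about $\y$, so its internal features are natural candidates for a
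representation of $\x$. Two frameworks give this idea a precise meaning.
\emph{Sufficient dimension reduction} (SDR) asks for features that
predict $\y$ as well as $\x$ does \citep{li}. \emph{Nonlinear
independent component analysis} (ICA) asks for the sources from which
$\x$ was generated. The latter is impossible from $\x$ alone \citep{hp},
but becomes possible when an observed variable modulates the sources
\citep{tcl,gcl}.

\citet{nkc} related their \emph{neural-kernelized conditional density
estimator} (NKC) to both frameworks. Their Theorem~1, on SDR, follows by
normalizing the model. Their Theorem~2, which we take as the main
theorem, says that the features of NKC identify the sufficient statistics
of the sources up to an invertible affine map. It is proved by
assembling a linear system from several values of $\y$ and solving it.
Later work on linear identifiability follows the same pattern
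\citep{ivae,icebeem,roeder,nielsen}. A drawback is that the solution
involves the learned network, about which little is known, so its
invertibility has to be settled separately.

In this paper, we prove the main theorem, including invertibility,
without forming a linear system. We treat the features as vectors in a
space of functions. The conditional scores span a space of dimension $d$
with the sufficient statistics as a basis. If $d$ features can express
all the scores, they must be another basis. The proof takes about ten
lines (Appendix~\ref{app:ica}) and uses only Bayes' rule and the notion
of dimension. Viewing sufficient statistics as a basis is a classical
idea \citep{dynkin}; our contribution is to show that, applied to
scores, it replaces the matrix arguments entirely.

\section{Score Space of the Neural-Kernelized Model}
We first recall the model, and then define the one object needed in the
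proof.

\paragraph{Problem Formulation:}
Let $\x\in\calX$ and $\y\in\calY\subseteq\R^{d_{\mathrm y}}$, and let
$q(\y|\x)>0$ equal $p(\y|\x)$ up to a factor depending only on $\x$. NKC
models $\log q(\y|\x)$ by $\w(\y)^\top\h(\x)$, where
$\w:\calY\to\R^d$ is a kernel model and $\h:\calX\to\R^d$ is a neural
network. Training is by score matching \citep{sm}, which fits the
derivatives $\partial_j:=\partial/\partial y_j$. Both theorems of
\citet{nkc} concern the infinite-data limit, where the fit is assumed to
be exact:
\begin{align}
 \partial_j\log q(\y|\x)=\partial_j\w(\y)^\top\h(\x)
 \qquad\text{for all }\x,\ \y\text{ and }j. \label{fit}
\end{align}
As in that paper, identities between densities are read pointwise, and
functions whose gradients appear in an assumption are differentiable in
$\y$. All functions are measurable. The parametrization of $\w$ and $\h$
plays no role.

\paragraph{Function Space Framework:}
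For functions of $\x$, write $u\equiv v$ if $u-v$ is constant.
\emph{All spans, bases and dimensions of functions below are taken modulo
constants}, that is, in the vector space of real functions on $\calX$
with $u$ and $v$ identified when $u\equiv v$.

\begin{definition}[Score space]
The score space is the span of the conditional scores, regarded as
functions of $\x$:
\begin{align*}
 \calV:=\spn\left\{\partial_j\log q(\y|\,\cdot\,)~:~
 \y\in\calY,\ j=1,\dots,d_{\mathrm y}\right\}.
\end{align*}
\end{definition}

This space is determined by the data distribution, and an exact fit
places it inside the span of $h_1,\dots,h_d$.

\section{Consequences for Representation Learning}
We keep the theorem numbers of \citet{nkc}. The SDR theorem is recorded
for completeness; the new proof concerns the ICA theorem.

\subsection{Nonlinear Sufficient Dimension Reduction}
\paragraph{Connection to SDR:}
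A representation $\bm z$ of $\x$ satisfies the SDR condition if
$p(\y|\x)=p(\y|\bm z)$.

\begin{theorem}[Sasaki and Hyv\"arinen]\label{thm:sdr}
If any two points of $\calY$ are joined by a differentiable curve in
$\calY$ and \eqref{fit} holds, then $\h(\x)$ satisfies the SDR condition.
\end{theorem}

Appendix~\ref{app:sdr} gives the original argument in condensed form.
That argument uses the curve condition tacitly. The other hypotheses of
the original statement, such as compactness, are not needed.

\subsection{Nonlinear Independent Component Analysis}
\paragraph{Problem Formulation in Nonlinear ICA:}
The data are $\x=\bm f(\s)$, where the source vector $\s$ ranges over
$\calS=\calS_1\times\dots\times\calS_d\subseteq\R^d$ and
$\calX=\bm f(\calS)$. The variable $\y$ is observed side information,
such as time. The assumptions of \citet{nkc} are as follows:
\begin{enumerate}
\item[(I1)] The sources are conditionally independent:
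 $p(\s|\y)=\prod_{i=1}^d p(s_i|\y)$.
\item[(I2)] For $s_i\in\calS_i$,
 $\log p(s_i|\y)=\lambda_i(\y)\tilde q_i(s_i)-\log Z_i(\lambda_i(\y))$,
 where $\tilde q_i$ is nonlinear. (We use only that it is not constant.)
\item[(I3)] The mixing $\bm f$ has an inverse $\bm g$, so that
 $\s=\bm g(\x)$.
\item[(I4)] The fit is exact in the sense of \eqref{fit}.
\item[(I5)] For some $\y(1),\dots,\y(N)$, the matrix
 $\sum_{n=1}^N\nabla_{\y}\lam(\y(n))\,\nabla_{\y}\lam(\y(n))^\top$ is
 invertible. Here $\lam=(\lambda_1,\dots,\lambda_d)^\top$, and
 $\nabla_{\y}\lam$ has columns $\partial_j\lam$.
\end{enumerate}
We write $\tq(\s)=(\tilde q_1(s_1),\dots,\tilde q_d(s_d))^\top$, and
regard its entries as functions of $\x$ through (I3).

\paragraph{Connection to Nonlinear ICA:}
The main theorem reads as follows.

\begin{theorem}[Sasaki and Hyv\"arinen]\label{thm:ica}
Under (I1--I5), there are an invertible matrix $\bm B\in\R^{d\times d}$
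and a vector $\bm b\in\R^d$ such that
\begin{align*}
 \tq(\s)=\bm B\h(\x)+\bm b\qquad\text{for all }\s\in\calS,\ \x=\bm f(\s).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:ica}. It shows that $\tq$ and $\h$ are
both bases of $\calV$, and $\bm B$ is the change of basis. Counting
dimensions also tells us what happens when the network has more outputs
than there are sources, or when (I5) is dropped.

\begin{proposition}\label{prop:sharp}
Assume (I1--I3), with $\lam$ and $\log q$ differentiable in $\y$.
\begin{enumerate}
\item[(i)] If (I5) holds and \eqref{fit} holds with $\R^m$-valued $\w$
 and $\h$, then $m\ge d$ and $\tq(\s)=\bm B\h(\x)+\bm b$ for some $\bm b$
 and some $\bm B\in\R^{d\times m}$ of rank $d$.
\item[(ii)] If (I5) fails, there are $\R^d$-valued functions $\w$ and
 $\h$ satisfying \eqref{fit} such that $\tq$ is not an affine function of
 $\h$.
\end{enumerate}
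\end{proposition}

This is proved in Appendix~\ref{app:sharp}, and is not used for
Theorem~\ref{thm:ica}.

\paragraph{Relation with the Original Proof:}
\citet{nkc} compute $\log p(\x|\y)$ twice, by Bayes' rule and by a change
of variables. They equate the gradients, multiply by $\nabla_{\y}\lam$,
sum over the $N$ points, and invert the matrix in (I5). This produces
formulas for $\bm B$ and $\bm b$. The invertibility of $\bm B$, which the
theorem asserts, is not verified. It needs a further argument, because
the calculation never uses that the $\tilde q_i$ are non-constant. For
example, let $d=1$, let $x=s$ and $y$ be independent and uniform on
$(0,1)$, and take $\tilde q=0$, $\lambda(y)=y$, $w=0$ and $h(x)=x$. Every
step of the calculation applies, yet $B$ must be zero.

\paragraph{Relation with Existing Identifiability Proofs:}
We know of no other proof of Theorem~\ref{thm:ica} as stated, but there
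are several for close analogues, with differences in $\y$ in place of
derivatives. Like \citet{tcl} and \citet[Theorem~3]{gcl}, they select
values of $\y$, stack the resulting equations and invert a matrix. They
then control the rank of the solution in one of three ways.
\begin{itemize}
\item \citet[Theorem~1]{ivae} use Jacobians of the sufficient statistics.
 \citet[Theorem~1]{icebeem} assume a full-rank Jacobian of the features,
 and give a variant with milder assumptions in an appendix.
 Theorem~\ref{thm:ica} does not assume that $\tq$ or $\h$ is
 differentiable.
\item \citet[Theorem~1]{roeder} assume a rank condition for both of the
 models being compared. Here, this would be an extra hypothesis on the
 learned $\w$.
\item The proof in \citet[Appendix~B]{nielsen} needs rank conditions on
 one model only. It selects a second family of points, this time in $\x$,
 and forms a second invertible matrix.
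\end{itemize}
The last is the simplest route we know that adapts to
Theorem~\ref{thm:ica} at full strength. To set it up and check its
hypotheses, one needs three facts: the form of $\log q(\y|\x)$, that the
vectors $\partial_j\lam(\y)$ span $\R^d$, and that the $\tilde q_i$ are
linearly independent modulo constants. Our proof consists of these three
facts and a comparison of dimensions. Both selections of points, the
stacked systems and the inversions disappear.

\paragraph{Relation with the Theory of Exponential Families:}
The space $\calV$ is a differentiated version of the space of
log-likelihood ratios studied by \citet{dynkin}. The same kind of
dimension count underlies the classical fact that minimal
representations of an exponential family are affinely equivalent
\citep[Section~8.1]{bn}. We borrow this idea but invoke neither result.
That smoothness of the mixing is irrelevant to identifiability of this
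type was observed by \citet{xi}. For softmax models, \citet{marconato}
treat unequal dimensions and failing rank conditions, the two situations
in Proposition~\ref{prop:sharp}.

\section{Conclusion}
We proved the identifiability theorem for NKC by showing that the learned
features and the sufficient statistics of the sources are two bases of
one space of functions. The proof requires no Jacobian, no linear system
and no separate argument for invertibility. It also explains the rank
assumption: (I5) is exactly the condition for the conditional scores to
span all $d$ sufficient statistics.

\appendix
\section{Proof of Theorem~\ref{thm:sdr}}\label{app:sdr}
\begin{proof}
By \eqref{fit}, $\log q(\y|\x)-\w(\y)^\top\h(\x)$ is constant along every
differentiable curve in $\calY$, so it does not depend on $\y$. Hence
$p(\y|\x)=e^{\w(\y)^\top\h(\x)}\big/\int_{\calY}
e^{\w(\y')^\top\h(\x)}\,\mathrm d\y'$, which depends on $\x$ only through
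$\h(\x)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ica}}\label{app:ica}
\begin{proof}
By (I3), conditioning on $\x$ is the same as conditioning on $\s$, so
$q(\y|\x)\propto p(\y)p(\s|\y)$ as a function of $\y$. By (I1) and (I2),
there are then functions $c$ and $a$ with
\begin{align}
 \log q(\y|\x)=\lam(\y)^\top\tq(\s)+c(\y)+a(\x). \label{bayes}
\end{align}
Here $c$ is differentiable in $\y$ because the other terms are, and so
$\partial_j\log q(\y|\,\cdot\,)\equiv\partial_j\lam(\y)^\top\tq$. The
vectors $\partial_j\lam(\y)$ span $\R^d$, since the columns of the matrix
in (I5) are combinations of them. Together with (I4), this gives
\begin{align}
 \spn\{\tilde q_1,\dots,\tilde q_d\}=\calV\subseteq\spn\{h_1,\dots,h_d\}.
 \label{spans}
\end{align}
The left side has dimension $d$: if $\sum_i\alpha_i\tilde q_i(s_i)$ is
constant, then varying $s_i$ alone shows $\alpha_i=0$, as $\tilde q_i$ is
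not constant. The right side has only $d$ generators. Thus $\tq$ and $\h$
are both bases of $\calV$, and $\tq\equiv\bm B\h$ with $\bm B$
invertible.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
(i) The inclusion \eqref{spans} holds with $h_1,\dots,h_m$ on the right,
so $\tq\equiv\bm B\h$ for some $\bm B\in\R^{d\times m}$. A linear
relation among the rows of $\bm B$ would give one among the
$\tilde q_i$. Hence $\bm B$ has rank $d$, and $m\ge d$.

(ii) Let $L$ be the span of the vectors $\partial_j\lam(\y)$. If $L$ were
$\R^d$, finitely many of them would span it, and the matrix in (I5) at
the corresponding points would be positive definite. Thus $r:=\dim L<d$.
Let the columns of $\bm U\in\R^{d\times r}$ be an orthonormal basis of
$L$. With $c$ as in \eqref{bayes}, set
\begin{align*}
 \h:=(\bm U^\top\tq,\ 1,\ \bm 0),\qquad
 \w:=(\bm U^\top\lam,\ c,\ \bm 0),
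\end{align*}
where $\bm 0$ has $d-r-1$ entries. Since
$\bm U\bm U^\top\partial_j\lam=\partial_j\lam$, we have
$\partial_j\w^\top\h=\partial_j\lam^\top\tq+\partial_jc
=\partial_j\log q$, which is \eqref{fit}. Modulo constants, the $h_i$
span a space of dimension at most $r<d$. It cannot contain the $d$
linearly independent functions $\tilde q_i$.
\end{proof}
\end{document}
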